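\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}

\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{propo}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{indextheo}{Index theorem}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Op}{Op}
\DeclareMathOperator{\ind}{ind}

\begin{document}

\title[Sub-Riemannian geometry from correlations]{Sub-Riemannian distance and diffusion from the correlations of a complete bank of elongated receptive profiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Montobbio, Sarti and Citti proposed to derive the geometry of the primary visual cortex from the correlations between receptive profiles. They recovered the sub-Riemannian model for one explicit family of Gabor filters. We show that, up to constants, this geometry is forced by completeness, with no symmetry of the bank. Take any unit-norm frame of $L^2(\R^2)$ made of elongated profiles, namely $\alpha$-molecules of order $21$ with $0<\alpha<1$. Link two cells when the modulus of their correlation reaches a small fixed threshold, and keep a frequency band of a sufficiently large, fixed number of octaves. Then every path in the space of positions and orientations is followed by a chain of linked cells. The glued $L^2$ distance between the sets of cells lying over two points is comparable, up to an additive constant, to the suitably scaled Carnot-Carath\'eodory distance $d$ of these points. The heat kernel of the graph of links, averaged over balls of radius $\sqrt t$, satisfies two-sided sub-Riemannian Gaussian estimates for $t\ge C(1+d)$. The constants do not depend on the band. The chains are obtained from a Fredholm index.
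\end{abstract}

\maketitle

\section*{Introduction}

Simple cells of the primary visual cortex (V1) respond to contours with a given position and orientation \cite{HW}. Each of them is modeled by a function $\psi_p\in L^2(\R^2)$, its \emph{receptive profile} (RP). Lateral connections between these cells are thought to underlie the \emph{association fields} by which local edges are grouped into curves \cite{field}. Following \cite{petitond}, Citti and Sarti \cite{cs06} described these connections by a sub-Riemannian structure on the space of positions and orientations, and the spreading of activity by the corresponding heat equation.

Montobbio, Sarti and Citti \cite{msc,mcs} proposed that this geometry can be read off the RPs. They glue the distances $\|\psi_p-\psi_q\|$ along chains of neighboring cells and let activity diffuse in the resulting metric space. The construction is meant for arbitrary banks of filters, including those known only numerically. Its agreement with the sub-Riemannian model, however, is shown by a computation with Gabor filters, which form one orbit of the rototranslation group. For a general bank it is not clear that the glued distance is even finite, and Gaussian estimates for the diffusion are conditional on the measure contraction property of \cite{sturm}. This leaves a basic question. Does the sub-Riemannian geometry come from the symmetry of the example, or must it appear in any bank of oriented filters that encodes all images?

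We prove that it must appear when the profiles are elongated. We assume that the bank is a frame of unit vectors, and that a profile of frequency $s$ has width $s^{-1}$ and length $s^{-\alpha}$, where $0<\alpha<1$. The second assumption is a uniform bound on decay, smoothness and moments (Definition \ref{bank}). The shape may change from cell to cell, and no condition is placed on the positions and orientations. Two cells are \emph{linked} if $|\br{\psi_p,\psi_q}|\ge\eps$, for a small fixed $\eps$. We consider the cells with frequency between $S$ and $\Lambda S$, where $\Lambda$ is a large constant. We compare their graph with the Carnot-Carath\'eodory distance $d_S$ of \cite{cs06}, scaled so that a cell of frequency $S$ has unit size. The following statements hold uniformly in $S\ge1$.
\begin{itemize}
\item Every path of positions and orientations is followed, within distance $1$, by a chain of linked cells (Theorem \ref{chains}). In particular, every contour is carried by such a chain.
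\item The glued distance between the sets of cells lying over two points agrees with $d_S$, up to multiplicative and additive constants (Theorem \ref{distance}).
\item The heat kernel of the graph, averaged over balls of radius $\sqrt t$, satisfies Gaussian estimates from above and from below in terms of $d_S$, for $t\ge C(1+d_S)$ (Theorem \ref{heat}).
\end{itemize}
The last two statements would be false for individual cells in place of sets of cells.

One half of this picture is known. Correlations of such profiles decay with a phase space distance. This goes back to Smith \cite{smith} and to Cand\`es and Demanet \cite{cd}, and it was proved for general molecules in \cite{gk,gkks}. These are upper bounds: they say that links are short, and do not produce any link. The content of our theorems is the opposite bound. It does not follow from the fact that the cells cover all positions and orientations, since a bank can have this property and no links at all. Obstructions of Balian-Low type, such as those of \cite{gm} for phase space localization and of \cite{zd} for directional filter banks on lattices, exclude certain non-redundant systems. They do not describe how the correlations of a redundant system are organized. The converse problem of constructing frames from the contact geometry of V1 is studied in \cite{lm}. We know of no earlier lower bound on the connectivity of a general bank.

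The proof is topological. Completeness transfers to the bank the nonzero index of a singular integral operator. This index is concentrated on finitely many cells, and we show that it can be moved along a path only through links. That an index prevents localization is a familiar idea in the theory of the quantum Hall effect \cite{bes,lt}. Here it is used to construct chains along a prescribed curve. The chains then replace the Poincar\'e inequality, which the graph need not satisfy, in the proof of the Gaussian lower bound.

\section{Background}

\subsection{Receptive profiles and the glued distance}

Let $\{\psi_p\}_{p\in\G}$ be a countable family of unit vectors of $L^2(\R^2)$, real or complex. The elements of the \emph{feature space} $\G$ are called cells. The bank is \emph{complete} if it is a frame, that is, if for some $0<A\le B$
\begin{equation}\label{frame}
A\|I\|^2\le\sum_{p}|\br{I,\psi_p}|^2\le B\|I\|^2\qquad\text{for all } I\in L^2(\R^2).
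\end{equation}
Let $T:\ell^2(\G)\to L^2(\R^2)$ be given by $Tc=\sum c_p\psi_p$, and let $P$ be the orthogonal projection onto $(\ker T)^\perp$. The operator $K=T^*T$ has entries $K(p,q)=\br{\psi_q,\psi_p}$. For real profiles it is the generating kernel of \cite{msc}. By (\ref{frame}), $T$ is an isomorphism of $\operatorname{ran}P$ onto $L^2(\R^2)$. Moreover $K=PKP$, and $K$ is invertible on $\operatorname{ran}P$ with inverse of norm at most $1/A$.

Given $0<\eps\le1$, two distinct cells are \emph{linked}, written $p\sim q$, if $|K(p,q)|\ge\eps$. Equivalently, their profiles are within distance $\sqrt{2-2\eps}$ up to a sign or a phase. A \emph{chain} is a finite sequence of cells in which consecutive terms are equal or linked. The \emph{glued distance} of \cite{msc}, with the links as patches, is the infimum of
\[
\sum_i\|\psi_{p_{i+1}}-\psi_{p_i}\|
\]
over the chains joining two given cells. Since $\sum_q|K(p,q)|^2\le B$, every cell has at most $B/\eps^2$ links, and
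\begin{equation}\label{fourB}
\#\{q:\|\psi_q-\psi_p\|\le1\}\le4B .
\end{equation}

\subsection{The sub-Riemannian model}\label{subriem}

Let $M=\R^2\times(\R/\pi\Z)$ be the space of positions and orientations. We write $|\theta-\theta'|$ for the distance in $\R/\pi\Z$. The space $M$ is doubly covered by the rototranslation group $SE(2)$, with its left-invariant fields
\[
Y_1=-\sin\theta\,\partial_{x_1}+\cos\theta\,\partial_{x_2},\qquad Y_2=\partial_\theta .
\]
Fix $0<\alpha<1$. For $S\ge1$, let $d_S$ be the Carnot-Carath\'eodory distance on $M$ for which $\pm S^{-\alpha}Y_1$ and $S^{\alpha-1}Y_2$ are orthonormal. Thus $d_1$ is the distance of \cite{cs06}, and $d_S=\sqrt S\,d_1$ when $\alpha=1/2$. For every $\alpha$, the dilation $x\mapsto S^{2\alpha-1}x$ is an isometry of $(M,d_S)$ onto $(M,S^{1-\alpha}d_1)$. Comparing lengths of horizontal vectors gives
\begin{equation}\label{scales}
(S/s)\,d_s\le d_S\le(S/s)^{\kappa}d_s\quad\text{for } s\ge S,\qquad\kappa=\min\{\alpha,1-\alpha\}.
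\end{equation}

Let $\B(m,R)$ be the closed ball of $d_S$. We normalize the Lebesgue measure of $M$ so that unit balls have measure $1$. Then $V(R)$ denotes the measure of $\B(m,R)$, and $[\phi]_{m,R}$ the mean of a function $\phi$ on this ball. With $R_\theta$ the rotation by $\theta$, put
\[
D_{s,\theta}=\operatorname{diag}(s,s^\alpha)\,R_{-\theta}.
\]
We use three standard facts \cite{nsw,vsc}. By the isometry above, their constants do not depend on $S$.
\begin{enumerate}[(G1)]
\item For $m=(x,\theta)$ and $m_0=(x_0,\theta_0)$, let $y=D_{S,\theta_0}(x-x_0)$ and $N=|y_1|^{1/2}+|y_2|+S^{1-\alpha}|\theta-\theta_0|$. If one of $N$ and $d_S(m,m_0)$ is at most $R$, then they are comparable, with a constant depending only on $R$.
\item For $R\ge1$ we have $V(R)\asymp R^2\min\{R,S^{1-\alpha}\}^2$. The measure is doubling at all radii.
\item Let $\phi$ and $\rho$ be bounded Borel functions such that $|\phi(m)-\phi(m')|\le\int_\gamma\rho$ for every rectifiable curve $\gamma$ with endpoints $m,m'$. Then the mean of $|\phi(m)-\phi(m')|$ over $m,m'\in\B(m_0,R)$ is at most $CR\,[\rho]_{m_0,3R}$.
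\end{enumerate}
To obtain (G3), one lifts to $SE(2)$, writes $m'=mg$, integrates along the left translate of a geodesic from the identity to $g$, and uses the right invariance of the Haar measure.

\subsection{Singular integral operators}

Let $\theta(\xi)$ be the argument of $\xi\in\R^2$. We identify $SU(2)$ with the $3$-sphere. We need the following case of the Atiyah-Singer theorem; see \cite{as} and \cite[Section 19.3]{horm}.

\begin{indextheo}
Let $f:\R^2\times(\R/2\pi\Z)\to SU(2)$ be smooth and equal to $1$ outside a compact set. Then the singular integral operator $\Op(f)$ with symbol $f(x,\theta(\xi))$ is Fredholm on $L^2(\R^2;\C^2)$. Its index is, up to sign, the degree of $f$.
\end{indextheo}

Smoothing the symbol near $\xi=0$ changes the operator by a compact one, so the singularity there plays no role. A map of degree $\pm1$ on $M$ has degree $\pm2$ on the double cover, because $\theta\mapsto\theta+\pi$ preserves the orientation. Its operator therefore has index $\pm2$.

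Let $U$ be the unitary Fourier multiplier with symbol $e^{2i\theta(\xi)}$. If $f=1+\sum_nf_n(x)e^{2in\theta}$ is smooth on $M$ and equal to $1$ outside a compact set, then
\begin{equation}\label{op}
\Op(f)=1+\sum_{n\in\Z}f_nU^n ,
\end{equation}
with convergence in norm. For $a\in C_c^\infty(\R^2)$ the commutators $[a,U^n]$ are compact \cite{uch}.

\section{The feature space of a complete bank}

\subsection{Elongated profiles}

We use the unitary Fourier transform and write $\br\zeta=(1+|\zeta|^2)^{1/2}$. For $s\ge1$ let
\[
\mu_s(\zeta)=\big(s^{-2}+\zeta_1^2+s^{2\alpha-2}\zeta_2^2\big)^{1/2}=s^{-1}\br{D_{s,\theta}^{\top}\zeta}\le\br\zeta .
\]

\begin{defi}\label{bank}
The bank is \emph{elongated} if every cell has a frequency $s_p\ge1$ and a label $m_p=(x_p,\theta_p)\in M$ such that, with $D_p=D_{s_p,\theta_p}$,
\[
\psi_p(x)=s_p^{(1+\alpha)/2}\,g_p\big(D_p(x-x_p)\big),
\]
where, for a constant $C_0$ independent of $p$,
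\begin{equation}\label{mol}
|\partial^\beta\hat g_p(\zeta)|\le C_0\min\{1,\mu_{s_p}(\zeta)\}^{21}\br\zeta^{-21}\qquad\text{for }|\beta|\le21 .
\end{equation}
\end{defi}

These are the $\alpha$-molecules of \cite{gkks}, of order $(21,21,21,0)$. For $\alpha=1/2$ they include curvelets and sufficiently regular shearlets.

\emph{From now on the bank is complete and elongated.} The constants $C,c$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha,C_0,A,B$, and on $\eps$ once it has been fixed. They never depend on $S$.

A \emph{tile} is a set of the form
\[
\mathcal T(s,\theta)=\{p:\ s\le s_p\le2s,\ |\theta_p-\theta|\le\pi s^{\alpha-1}\},\qquad s\ge1.
\]
Let $D=D_{s,\theta}$. For $p$ in the tile, the matrix $D_pD^{-1}$ and its inverse are bounded. Hence
\begin{equation}\label{tile}
\psi_p(x)=s^{(1+\alpha)/2}\,\tilde g_p(Dx-y_p),\qquad y_p=Dx_p,
\end{equation}
where $\tilde g_p$ satisfies (\ref{mol}) with $\mu_s$ and a larger constant.

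\begin{lemma}\label{count}
In each tile, at most $C$ cells have $y_p$ in a given unit square. For every $\Lambda\ge1$ there is $C_\Lambda$ such that, for all $S\ge 1$ and $m\in M$, at most $C_\Lambda$ cells satisfy $S\le s_p\le\Lambda S$ and $d_S(m_p,m)\le1$. In particular, only finitely many cells have $s_p$ and $x_p$ in given bounded sets.
\end{lemma}

\begin{proof}
Translate the square to the origin. The functions $\tilde g_p(\cdot-y_p)$ are then bounded in $H^1$ and in $L^2(\br y^2dy)$, so they lie in a fixed compact subset of $L^2$. Cover it by finitely many sets of diameter $1$ and apply (\ref{fourB}). The cells in the second statement belong to a bounded number of tiles. In each of these, their points $y_p$ form a set of bounded diameter, by (\ref{scales}) and (G1).
\end{proof}

The next lemma is a form of the almost orthogonality of molecules \cite{cd,gk,gkks}. We prove it because no sampling pattern is assumed here.

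\begin{lemma}\label{short}
Let $0<\eps\le1$.
\begin{enumerate}[(i)]
\item For every $p$, the sum of the $|K(p,q)|$ which are smaller than $\eps$ is at most $C\eps^{1/20}$, with $C$ independent of $\eps$.
\item If $p\sim q$, then $s_q\le C_\eps s_p$ and $d_{s_p}(m_p,m_q)\le C_\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $R\ge1$ let
\[
\Omega_p=\{x:|D_p(x-x_p)|\le R\},\qquad
\Xi_p=\{\xi:\br\xi\ge s_p/R,\ |D_p^{-\top}\xi|\le R\}.
\]
By (\ref{mol}), the $L^2$ norms of $\psi_p$ outside $\Omega_p$ and of $\hat\psi_p$ outside $\Xi_p$ are $O(R^{-20})$. So if $|K(p,q)|>CR^{-20}$, then $\Omega_p$ meets $\Omega_q$ and $\Xi_p$ meets $\Xi_q$.

For $\xi\in\Xi_p$ we have $s_p/R\le\br\xi\le2Rs_p$ and $\br\xi|\sin(\theta(\xi)-\theta_p)|\le2Rs_p^\alpha$. A common point of $\Xi_p$ and $\Xi_q$ therefore gives
\[
(2R^2)^{-1}\le s_q/s_p\le2R^2,\qquad|\theta_p-\theta_q|\lesssim R^4\min\{s_p^{\alpha-1},s_q^{\alpha-1}\}.
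\]
It follows that $\|D_qD_p^{-1}\|\lesssim R^6$. A common point of $\Omega_p$ and $\Omega_q$ then gives $|D_q(x_q-x_p)|\lesssim R^7$, and the same bound holds with $D_p$. Together with (G1), this proves (ii).

For fixed $p$, these cells $q$ lie in $O(R^4\log2R)$ tiles. By Lemma \ref{count}, each tile contains $O(R^{14})$ of them. Thus $\#\{q:|K(p,q)|>\tau\}\lesssim\tau^{-19/20}$ for $0<\tau\le1$. Integrating over $0<\tau<\eps$ proves (i).
\end{proof}

Let $\eps_0\in(0,1]$ be so small that the bound in (i) is at most $A/10$. \emph{We fix any $\eps\in(0,\eps_0]$.} Let $K'$ be the matrix which keeps the entries of $K$ on the diagonal and on the links. By Schur's test,
\begin{equation}\label{split}
K=K'+K'',\qquad\|K''\|\le\tfrac1{10}A,\qquad\|K'\|\le\tfrac{11}{10}B .
\end{equation}

\subsection{An index carried by the bank}

The \emph{Bessel norm} of a family $\{\phi_p\}$ in $L^2$ is the norm of the map $c\mapsto\sum c_p\phi_p$ on $\ell^2$. At high frequency, the labels describe position and orientation accurately in this norm.

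\begin{lemma}\label{sharp}
For $\sigma\ge1$, the families $\{(x-x_p)\psi_p\}_{s_p\ge\sigma}$ and $\{(U-e^{2i\theta_p})\psi_p\}_{s_p\ge\sigma}$ have Bessel norms at most $C\sigma^{-\alpha}$ and $C\sigma^{\alpha-1}$ respectively.
\end{lemma}

\begin{proof}
Partition $\G$ into sets $\G_\nu\subseteq\mathcal T(2^j,\theta_\nu)$. Here $j=j(\nu)\ge0$, and for each $j$ the angle $\theta_\nu$ runs through $\lceil2^{j(1-\alpha)}\rceil$ equally spaced points of $\R/\pi\Z$. Put $D_\nu=D_{2^j,\theta_\nu}$ and
\[
v_j(\zeta)=\mu_{2^j}(\zeta)^2\br\zeta^{-5},\qquad w_\nu(\xi)=v_j(D_\nu^{-\top}\xi),\qquad z_\nu(\xi)=2^{j(1-\alpha)}|\sin(\theta(\xi)-\theta_\nu)| .
\]
We first show that
\begin{equation}\label{weights}
\sum_\nu w_\nu^2\,(1+z_\nu^2)\le C .
\end{equation}
Fix $\xi$ and $j$, and let $r=2^{-j}\br\xi$ and $\zeta=D_\nu^{-\top}\xi$. Then $\mu_{2^j}(\zeta)=r$, $\br\zeta\ge\max\{1,r\}$ and $rz_\nu\le2\br\zeta$. Therefore
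\[
w_\nu^2(1+z_\nu^2)\lesssim r^4(1+r^{-2})\max\{1,r\}^{-6}(1+rz_\nu)^{-2}.
\]
The sum of $(1+rz_\nu)^{-2}$ over the angles of level $j$ is $O(1+r^{-1})$. So level $j$ contributes $O(\min\{r,r^{-2}\})$, and summing over $j$ gives (\ref{weights}).

For $p\in\G_\nu$, use the representation (\ref{tile}). Let $h_p$ be $\tilde g_p$, or its product with one of the two coordinate functions. We have $|\partial^\beta\mu_s^{-2}|\lesssim\mu_s^{-2-|\beta|}$. By (\ref{mol}), the derivatives of $\hat h_p/v_j$ of order at most $3$ are thus $O(\br\zeta^{-3})$, and the inverse Fourier transform of $\hat h_p/v_j$ is $O(\br y^{-3})$. By Lemma \ref{count} and Schur's test, the translates of these functions by $y_p$ have bounded Bessel norm. This means that
\[
\Phi_\nu(x)=\sum_{p\in\G_\nu}c_p\,2^{j(1+\alpha)/2}h_p(D_\nu x-y_p)
\quad\text{satisfies}\quad
\int\frac{|\hat\Phi_\nu|^2}{w_\nu^2}\lesssim\sum_{p\in\G_\nu}|c_p|^2 .
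\]
For any multipliers $b_\nu(\xi)$, the Cauchy-Schwarz inequality now gives
\[
\Big\|\sum_\nu b_\nu\hat\Phi_\nu\Big\|^2\lesssim\sup_\xi\Big(\sum_\nu|b_\nu|^2w_\nu^2\Big)\sum_p|c_p|^2 .
\]
Only the levels with $2^{j+1}\ge\sigma$ occur. For the first family, take as $b_\nu$ the entries of $D_\nu^{-1}$, which are at most $2^{-j\alpha}$ in modulus. For the second, take $b_\nu=e^{2i\theta(\xi)}-e^{2i\theta_\nu}$, so that $|b_\nu|=2\cdot2^{j(\alpha-1)}z_\nu$. In both cases (\ref{weights}) applies. The remaining family $(e^{2i\theta_\nu}-e^{2i\theta_p})\psi_p$ has Bessel norm $O(\sigma^{\alpha-1})$ by (\ref{frame}).
\end{proof}

A bounded function $F$ on $\G$ with values in $k\times k$ matrices acts by multiplication on $\ell^2(\G;\C^k)$. The operators $T,P,K$ act on each component. We regard $PFP$ as an operator on $\operatorname{ran}P$.

\begin{propo}\label{index}
Let $f:M\to SU(2)$ be smooth, equal to $1$ outside a compact set, and of degree $\pm1$. If $F(p)=f(m_p)$ for all but finitely many $p$, then $PFP$ is Fredholm with index $\pm2$.
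\end{propo}

\begin{proof}
Write $\equiv$ for equality modulo compact operators. Let $a\in C_c^\infty(\R^2)$ act on $\ell^2(\G)$ as multiplication by $a(x_p)$. Let $\Pi_\sigma$ be the coordinate projection onto $\{s_p<\sigma\}$. By Lemma \ref{count}, $a\Pi_\sigma$ has finite rank. We have
\[
(e^{i\omega\cdot x}-e^{i\omega\cdot x_p})\psi_p=\int_0^1e^{i\tau\omega\cdot x}e^{i(1-\tau)\omega\cdot x_p}\,i\omega\cdot(x-x_p)\psi_p\,d\tau .
\]
Lemma \ref{sharp} and Fourier inversion therefore give
\begin{equation}\label{intertwine}
\|(aT-Ta)(1-\Pi_\sigma)\|\lesssim\sigma^{-\alpha}\int|\omega||\hat a(\omega)|\,d\omega .
\end{equation}
Choose $\chi\in C_c^\infty(\R^2)$ equal to $1$ near the origin, and let $\chi_R=\chi(\cdot/R)$. Since $\Pi_1=0$, (\ref{intertwine}) gives $\|\chi_RT-T\chi_R\|=O(1/R)$. Also $a=a\chi_R$ for large $R$. Hence $aT\Pi_\sigma$ is the norm limit of the finite rank operators $aT\chi_R\Pi_\sigma$. Letting $\sigma\to\infty$ in (\ref{intertwine}), we obtain $aT\equiv Ta$.

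Let $U_0$ be multiplication by $e^{2i\theta_p}$. By Lemma \ref{sharp}, the operator $(UT-TU_0)a$ is the norm limit of $(UT-TU_0)a\Pi_\sigma$, so it is compact. As $U_0$ commutes with $a$, telescoping gives $U^nTa\equiv TU_0^na$ for all $n\in\Z$. Thus
\[
aU^nT\equiv U^naT\equiv U^nTa\equiv TU_0^na .
\]
By (\ref{op}), $\Op(f)T\equiv TF=TPF$. Since $T$ is an isomorphism on $\operatorname{ran}P$, the operator $PFP$ is similar to a compact perturbation of $\Op(f)$. The index theorem concludes the proof.
\end{proof}

\subsection{Chains of correlated cells}

Let $\mathbb H$ be the algebra of quaternions, viewed as the real multiples of matrices in $SU(2)$. Thus $F^*F=FF^*=|F|^2$ for $F\in\mathbb H$. Put
\[
\eta=\frac{A}{40B}.
\]
We call a function on $\G$ \emph{slow} if it varies by at most $\eta$ across every link. A slow function $F$ with values in the unit ball of $\mathbb H$ can have a nonzero index only if $|F|<1$ somewhere. The next proposition shows that this defect can be moved only through links. Its proof pairs a row of terms in two different ways, as in the Eilenberg swindle or in the dimerized chain of \cite{ssh}.

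\begin{propo}\label{transport}
Let $F_0,\dots,F_n:\G\to\mathbb H$ be slow, with $|F_j|\le1$ and $|F_{j+1}-F_j|\le1/5$. Suppose that the sets $Z_j=\{p:|F_j(p)|<1\}$ are finite, and that the operators $PF_jP$ are Fredholm with nonzero index. Then there is a finite sequence of pairs $(p,j)$ with $p\in Z_j$, starting at $j=0$ and ending at $j=n$, in which every step either keeps $j$ and moves $p$ across a link, or keeps $p$ and changes $j$ by $\pm1$.
\end{propo}

\begin{proof}
Let $E_j\subseteq Z_j$ be the set of cells $p$ such that $(p,j)$ can be reached from $Z_0\times\{0\}$ by such steps. Then $E_0=Z_0$. Suppose that $E_n=\emptyset$. Define
\[
a_j=(1-|F_j|)\,1_{E_j},\qquad b_j=(1-|F_j|)\,1_{Z_j\setminus E_j}.
\]
No link joins $E_j$ to $Z_j\setminus E_j$, and the slow function $1-|F_j|$ vanishes outside $Z_j$. Hence $a_j$ and $b_j$ are slow. Consider the tridiagonal matrix of size $2n+1$ over $\mathbb H$
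\[
H=\begin{pmatrix}
F_0&-a_0&&&&\\
a_0&F_0^*&-b_0&&&\\
&b_0&F_1&-a_1&&\\
&&\ddots&\ddots&\ddots&\\
&&&a_{n-1}&F_{n-1}^*&-b_{n-1}\\
&&&&b_{n-1}&F_n
\end{pmatrix}.
\]
Its off-diagonal entries have finite support, and $\ind PF_j^*P=-\ind PF_jP$. So $PHP$ is Fredholm, and
\begin{equation}\label{indH}
\ind PHP=\ind PF_nP\ne0 .
\end{equation}
We shall reach a contradiction by showing that $PHP$ is invertible.

\emph{Step 1: the singular values of each $H(p)$ lie in $[1/2,6/5]$.} Clearly $a_jb_j=0$. Also $b_ja_{j+1}=0$, since $Z_j\cap E_{j+1}\subseteq E_j$. Thus $H(p)$ is a direct sum of blocks of size $1$ or $2$. For real $a$ and $F\in\mathbb H$, the matrix $\left(\begin{smallmatrix}F&-a\\a&F^*\end{smallmatrix}\right)$ is $(|F|^2+a^2)^{1/2}$ times a unitary. When $a=1-|F|$, this factor lies in $[2^{-1/2},1]$. Every block of size $2$ is within $1/5$ of such a matrix, and $2^{-1/2}-1/5>1/2$.

If $F_j^*(p)$ is a block of size $1$, then $a_j(p)=b_j(p)=0$. Hence $p\notin Z_j$, and the block is unitary. If $F_j(p)$ is a block of size $1$, then $p\notin E_j$; for $j=n$ this is our assumption. Either $p\notin Z_j$ and the block is unitary, or $p\in Z_j\setminus E_j$. In the latter case $j\ge1$ and $p\notin E_{j-1}$. As $b_{j-1}(p)=0$, we get $p\notin Z_{j-1}$, so that $|F_j(p)|\ge4/5$.

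\emph{Step 2: $\|[H,K]\|<A/2$.} Let $h$ be real, bounded and slow, and let $c,c'$ be finitely supported unit vectors. The function $\tau\mapsto\br{e^{i\tau h}K'e^{-i\tau h}c,c'}$ is a finite exponential sum with frequencies in $[-\eta,\eta]$, and it is bounded by $\|K'\|$. By Bernstein's inequality, its derivative at $0$ is at most $\eta\|K'\|$ in modulus. Thus $\|[h,K']\|\le\eta\|K'\|$, and twice this bound holds for complex $h$.

As a complex matrix, $H$ has in each row and column at most four entries which do not vanish identically, and all of them are slow. By Schur's test and (\ref{split}),
\[
\|[H,K]\|\le8\eta\|K'\|+2\|H\|\|K''\|\le0.22\,A+0.24\,A .
\]
This bound does not depend on $n$.

\emph{Step 3.} Since $(1-P)K=0$, we have $(1-P)HK=(1-P)[H,K]$. Inverting $K$ on $\operatorname{ran}P$ gives $\|(1-P)HP\|<1/2$. By Step 1, $PHP$ is bounded from below on $\operatorname{ran}P$. The same argument applies to $H^*$. So $PHP$ is invertible, which contradicts (\ref{indH}).
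\end{proof}

For $\Lambda>1$ and $S\ge1$, consider the band
\[
\G_S=\{p\in\G:S\le s_p\le\Lambda S\}.
\]

\begin{defi}
A chain $p_0,\dots,p_k$ in $\G_S$ \emph{follows} a path $\gamma$ in $M$ from time $a$ to time $b$ if there are times $t_0=a,t_1,\dots,t_k=b$, not necessarily increasing, such that $m_{p_i}$ and $m_{p_{i+1}}$ belong to $\B(\gamma(t),1)$ for all $t$ between $t_i$ and $t_{i+1}$.
\end{defi}

\begin{theo}\label{chains}
Let the bank be complete and elongated, and let $0<\eps\le\eps_0$. There is $\Lambda=\Lambda(\alpha,C_0,A,B,\eps)$ such that, for every $S\ge1$, every continuous path $\gamma:[0,1]\to M$ is followed from time $0$ to time $1$ by a chain in $\G_S$. If $\gamma$ is closed, its periodic extension is followed by a closed chain in $\G_S$ from time $0$ to a nonzero integer time.
\end{theo}

\begin{proof}
Fix a smooth map $f:\R^3\to SU(2)$ of degree one which equals $1$ outside the unit ball. Lift $\gamma$ to a path $(x(t),\theta(t))$ in $\R^2\times\R$. For a small $c\in(0,1)$, set
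\[
f_t(x,\theta)=f\Big(c^{-1}D_{S,\theta(t)}\big(x-x(t)\big),\ c^{-1}S^{1-\alpha}\big(\theta-\theta(t)\big)\Big),
\]
where $\theta-\theta(t)$ is taken in $(-\pi/2,\pi/2]$. This is a smooth map of degree $\pm1$ on $M$, and it depends continuously on $t$ in the uniform norm. By (G1), we can fix $c$ so that $f_t=1$ outside $\B(\gamma(t),1/2)$.

On the support of $f_t-1$ we have $S^{1-\alpha}|\sin(\theta-\theta(t))|\le c$. It follows that $S^{-\alpha}Y_1f_t$ and $S^{\alpha-1}Y_2f_t$ are bounded by a constant. So $f_t$ is $C$-Lipschitz for $d_S$.

Let $\chi(p)$ be $0$ for $s_p\le\Lambda^{1/2}S$, be $1$ for $s_p\ge\Lambda S$, and be affine in $\log s_p$ in between. Define
\[
F_t(p)=1-\chi(p)+\chi(p)f_t(m_p).
\]
Then $|F_t|\le1$. If $|F_t(p)|<1$, then $p\in\G_S$ and $m_p\in\B(\gamma(t),1/2)$. By Lemma \ref{count} there are finitely many such cells, and $F_t(p)=f_t(m_p)$ with finitely many exceptions. By Proposition \ref{index}, $PF_tP$ is Fredholm with nonzero index.

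If $p\sim q$, Lemma \ref{short}(ii) and (\ref{scales}) give
\[
|F_t(p)-F_t(q)|\le\chi(p)|f_t(m_p)-f_t(m_q)|+2|\chi(p)-\chi(q)|\le C\Lambda^{-\kappa/2}+\frac C{\log\Lambda},
\]
with $C$ independent of $\Lambda$. We fix $\Lambda$ so that the right side is at most $\eta$.

Choose $n$ so large that, on intervals of length $1/n$, the path moves by at most $1/2$ and $f_t$ varies by at most $1/5$. Proposition \ref{transport}, applied to the functions $F_{j/n}$, gives the required chain.

Suppose now that $\gamma$ is closed. Let $N$ be the number of cells of $\G_S$ with label within distance $1$ of $\gamma$. Apply the construction to the periodic extension on $[0,N]$, with the times $j/n$. The resulting sequence visits each of the times $0,1,\dots,N$. So it visits two of them with the same cell, and the part between these visits is the closed chain.
\end{proof}

\begin{rem}
If $\gamma$ is the lifting of a planar contour, the chain consists of cells aligned along it, as in an association field. If $\gamma(t)=(x_0,\pi t)$ and $S$ is large, we obtain a closed chain of cells centered within $S^{-\alpha}$ of $x_0$, along which the orientation turns by a nonzero multiple of $\pi$. Thus the circle of orientations of a hypercolumn appears in the correlations, over every retinal point.
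\end{rem}

\subsection{The glued distance}

From now on $\Lambda$ is the constant of Theorem \ref{chains}, and only cells and links of $\G_S$ are considered. Let
\[
Q(m,R)=\{p\in\G_S:m_p\in\B(m,R)\}.
\]
The set $Q(m,1)$ is nonempty by Theorem \ref{chains}, and it has at most $C$ elements by Lemma \ref{count}. Covering and packing by unit balls gives the first of the following estimates. The second comes from Lemma \ref{short}(ii) and (\ref{scales}).
\begin{equation}\label{volume}
\#Q(m,R)\asymp V(R)\quad\text{for }R\ge1,\qquad\qquad d_S(m_p,m_q)\le C\quad\text{for }p\sim q .
\end{equation}
Let $\tilde d_S$ be the glued distance computed with chains in $\G_S$. The distance between two sets is the infimum over pairs of their elements.

\begin{theo}\label{distance}
Under the hypotheses of Theorem \ref{chains}, for all $S\ge1$ and $m,m'\in M$,
\[
C^{-1}d_S(m,m')-C\le\tilde d_S\big(Q(m,1),Q(m',1)\big)\le C\,d_S(m,m')+C .
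\]
Moreover, for $R\ge1$,
\[
\max_{p\in\G_S}\#\{q\in\G_S:\tilde d_S(p,q)\le R\}\asymp V(R).
\]
\end{theo}

\begin{proof}
Apply Theorem \ref{chains} to a geodesic from $m$ to $m'$, and erase the loops of the chain. The labels lie within distance $1$ of the geodesic. By (\ref{volume}), the chain has at most $C(1+d_S(m,m'))$ cells. Each step costs at most $2$, and the upper bound follows.

Conversely, erasing loops does not increase the cost of a chain. Consider a chain from $p$ to $q$ with $k$ steps and no repeated cell. By (\ref{fourB}), any $\lfloor4B\rfloor$ consecutive steps cost more than $1$, so the total cost is at least $k/(4B)-1$. By (\ref{volume}), $d_S(m_p,m_q)\le Ck$. Hence $d_S(m_p,m_q)\le C(1+\tilde d_S(p,q))$. This gives the lower bound on the distance and the upper bound on the size of balls.

Finally, let $R$ be large, and take a maximal $3$-separated subset of $\B(m,cR)$, with $c$ small. It has $\gtrsim V(R)$ points $m'$. The sets $Q(m',1)$ are disjoint, and each contains a cell within glued distance $R$ of $Q(m,1)$. Since $\#Q(m,1)\le C$, one of its cells serves for a fixed proportion of them. For bounded $R$ the lower bound is trivial.
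\end{proof}

The second statement does not involve the labels. By (G2), for $1\le R\le S^{1-\alpha}$ the largest glued balls contain about $R^4$ cells, although $M$ is three-dimensional. The homogeneous dimension of the sub-Riemannian model can thus be read from the correlations of a band.

\section{Propagation}

We now let activity spread through the links. As in the simulations of \cite{msc}, we use the heat equation of a graph Laplacian. On $\G_S$, set
\[
Lu(p)=\sum_{q\sim p}|K(p,q)|\big(u(q)-u(p)\big),\qquad
\E(u)=\sum_{\{p,q\}:\,p\sim q}|K(p,q)|\big(u(p)-u(q)\big)^2 .
\]
The degrees are bounded and the weights lie in $[\eps,1]$. So $L$ is bounded on $\ell^2$ and on $\ell^\infty$, and $e^{tL}$ is a symmetric Markov semigroup. Let $h_t(p,q)$ be its kernel.

On a graph, two-sided Gaussian estimates are usually derived from a Poincar\'e inequality \cite{del}. None is available here, since we do not even know that $\G_S$ is connected. We shall instead transfer functions from $\G_S$ to $M$, where (G3) holds.

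\subsection{From functions of cells to functions of position and orientation}

Let $u:\G_S\to\R$ be bounded. For $m\in M$, define
\[
u^-(m)=\min_{Q(m,2)}u,\qquad u^+(m)=\max_{Q(m,2)}u,\qquad
\rho(m)=\sum_{p\in Q(m,2)}\ \sum_{q\sim p}|u(p)-u(q)| .
\]

\begin{propo}\label{descent}
There is a Lipschitz function $\bar u$ on $M$ such that $u^-\le\bar u\le u^+$, and such that $|\bar u(m)-\bar u(m')|\le\int_\gamma\rho$ for every rectifiable curve $\gamma$ from $m$ to $m'$.
\end{propo}

\begin{proof}
We claim that every such curve satisfies
\begin{equation}\label{sandwich}
u^-(m')\le u^+(m)+\int_\gamma\rho .
\end{equation}
If $\gamma$ has length at most $1$, this holds because $Q(m,2)\cap Q(m',2)$ contains the nonempty set $Q(m,1)$. Otherwise, take the chain $p_0,\dots,p_k$ of Theorem \ref{chains}, with its loops erased. Each $p_i$ belongs to $Q(y,2)$ for all $y$ on an arc of $\gamma$ of length at least $1$. Therefore $\sum_i|u(p_{i+1})-u(p_i)|\le\int_\gamma\rho$, and (\ref{sandwich}) follows.

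Let $\bar u(m')$ be the infimum of the right side of (\ref{sandwich}) over all $m$ and $\gamma$. Then $\bar u\ge u^-$, and constant curves give $\bar u\le u^+$. Concatenation of curves gives the bound on the increments. Since $\rho$ is bounded, $\bar u$ is Lipschitz.
\end{proof}

\subsection{Gaussian estimates}

For $t\ge1$, let $\bar h_t(m,m')$ be the mean of $h_t(p,q)$ over $p\in Q(m,\sqrt t)$ and $q\in Q(m',\sqrt t)$.

\begin{theo}\label{heat}
Under the hypotheses of Theorem \ref{chains}, there is $C=C(\alpha,C_0,A,B,\eps)$ with the following property. Let $S\ge1$, let $m,m'\in M$, and put $d=d_S(m,m')$. If $t\ge C(1+d)$, then
\[
\frac1{C\,V(\sqrt t)}\exp\Big(-\frac{Cd^2}t\Big)\le\bar h_t(m,m')\le\frac C{V(\sqrt t)}\exp\Big(-\frac{d^2}{Ct}\Big).
\]
\end{theo}

These are the estimates satisfied by the heat kernel of the sub-Laplacian $S^{-2\alpha}Y_1^2+S^{2\alpha-2}Y_2^2$; see \cite{vsc}. The upper bound follows by the method of Davies \cite{dav}. For the lower bound we combine Proposition \ref{descent} with Moser's logarithmic estimate \cite{moser}. Logarithmic estimates were used for the heat flow between sets, in the limit of small time, by Hino and Ram\'irez \cite{hr}.

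We begin with the discrete form of Moser's estimate. Let $\phi\ge0$ be finitely supported, and let $w\ge0$ be bounded, with $w>0$ wherever $\phi>0$. Then
\begin{equation}\label{log}
\sum_{\phi>0}\phi^2\,\frac{Lw}w\ \ge\ \eps\sum_{\substack{\{p,q\}:\,p\sim q\\ \phi(p)=\phi(q)=1}}\big(\log w(p)-\log w(q)\big)^2-\E(\phi).
\end{equation}
Indeed, take a link with $\phi(p),\phi(q)>0$ and put $z^2=w(q)/w(p)$, $z>0$. The contribution of the link to the left side is its weight times
\[
\big(z\phi(p)-z^{-1}\phi(q)\big)^2-\big(\phi(p)-\phi(q)\big)^2,
\]
and $|z-z^{-1}|\ge|\log z^2|$. A link with $\phi(q)=0$ contributes at least its weight times $-\phi(p)^2$.

We use the cutoffs $\phi_{y,R}(p)=\min\{1,(2-d_S(m_p,y)/R)_+\}$. By (\ref{volume}), for $R\ge1$,
\begin{equation}\label{cutoff}
\#\{\phi_{y,R}>0\}\lesssim V(R),\qquad\E(\phi_{y,R})\lesssim V(R)/R^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{heat}]
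Write $Q=Q(m,\sqrt t)$, $Q'=Q(m',\sqrt t)$ and $J=\br{e^{tL}1_Q,1_{Q'}}$. By (\ref{volume}), $\bar h_t(m,m')\asymp J/V(\sqrt t)^2$.

\emph{Upper bound.} For $0\le b\le1$, let $\varphi(p)=b\min\{d_S(m_p,m),d\}$. It varies by at most $Cb$ across links. For real $v\in\ell^2$,
\[
\br{e^\varphi Le^{-\varphi}v,v}=-\E(v)+2\sum_{\{p,q\}:\,p\sim q}|K(p,q)|\big(\cosh(\varphi(p)-\varphi(q))-1\big)v(p)v(q)\le C_1b^2\|v\|^2 ,
\]
where we may assume $C_1\ge1$. Hence $\|e^\varphi e^{tL}e^{-\varphi}\|\le e^{C_1b^2t}$, and
\[
J\lesssim V(\sqrt t)\exp\big(C_1b^2t-b(d-2\sqrt t)\big).
\]
The choice $b=d/(2C_1t)$ gives $J\lesssim V(\sqrt t)\,e^{-d^2/(8C_1t)}$.

\emph{Lower bound.} Let $c_0\in(0,1/4]$ be a constant to be chosen, and set
\[
R=\frac{c_0\,t}{d+\sqrt t},\qquad\lambda=R^{-2},\qquad\delta=e^{-\lambda t}.
\]
Then $4R\le\sqrt t$ and
\begin{equation}\label{lambdat}
\lambda t=\frac{d+\sqrt t}{c_0R}\ge c_0^{-1}\Big(1+\frac dR\Big).
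\end{equation}
Once $c_0$ is fixed, the hypothesis $t\ge C(1+d)$, with $C$ large, ensures that $R\ge2$. The constants in Steps 1 and 2 do not depend on $c_0$.

\emph{Step 1: the logarithm of a resolvent.} Let $Q_0=Q(m,2R)\subseteq Q$ and
\[
w=\delta+\int_0^\infty\lambda e^{-\lambda\tau}e^{\tau L}1_{Q_0}\,d\tau,\qquad u=\log(2/w).
\]
Then $\delta\le w\le2$, so $u$ is bounded and nonnegative. Moreover $Lw\le\lambda w-\lambda1_{Q_0}$. For $y\in M$, apply (\ref{log}) with $\phi=\phi_{y,C_2R}$. Here $C_2\ge2$ is so large that all links counted by $\rho$ on $\B(y,6R)$ lie in $Q(y,C_2R)$. With (\ref{cutoff}), we get
\[
\sum_{\substack{p,q\in Q(y,C_2R)\\p\sim q}}\big(u(p)-u(q)\big)^2+\lambda\sum_{Q_0}\frac{\phi^2}w\lesssim\frac{V(R)}{R^2}.
\]
The first term and the Cauchy-Schwarz inequality give
\begin{equation}\label{rhobound}
[\rho]_{y,6R}\lesssim1/R\qquad\text{for every }y\in M .
\end{equation}
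The second term, with $y=m$, gives $\sum_{Q_0}u\le\sum_{Q_0}2/w\lesssim V(R)$. Since $R+2\le2R$, it follows that $[u^+]_{m,R}\lesssim1$.

\emph{Step 2: many cells near $m'$ are reached.} Let $\bar u$ be given by Proposition \ref{descent}, so that $[\bar u]_{m,R}\lesssim1$. If $d_S(y,y')\le R$, then (G3) on $\B(y,2R)$ and (\ref{rhobound}) show that $|[\bar u]_{y,R}-[\bar u]_{y',R}|\lesssim1$. We can pass from $m$ to $m'$ in at most $1+d/R$ such steps. Therefore
\[
[u^-]_{m',R}\le[\bar u]_{m',R}\lesssim1+d/R .
\]
Since $u^-\ge0$, we have $u^-\le C_3(1+d/R)$ on at least half of $\B(m',R)$. A given cell can realize the minimum defining $u^-$ only on a set of measure at most $V(2)$. So there is $W\subseteq Q(m',2R)$ with $\#W\gtrsim V(R)$ on which
\[
w\ge2a,\qquad\text{where } a=e^{-C_3(1+d/R)} .
\]
We now fix $c_0$ with $c_0^{-1}\ge C_3+1$. By (\ref{lambdat}), $2\delta\le a$. The times $\tau>t$ contribute at most $\delta$ to $w$, and thus
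\begin{equation}\label{arrive}
\int_0^t\lambda e^{-\lambda\tau}e^{\tau L}1_{Q_0}(q)\,d\tau\ge a\qquad\text{for }q\in W .
\end{equation}

\emph{Step 3: the activity stays near $m'$ until time $t$.} Let $\phi=\phi_{m',2R}$ and $\Omega=\{\phi>0\}$, so that $W\subseteq\Omega\subseteq Q'$. Let $L_\Omega=1_\Omega L1_\Omega$ be the generator killed outside $\Omega$, and put $v_\tau=e^{\tau L_\Omega}\phi$. Then $0<v_\tau\le1$ on $\Omega$. By (\ref{log}), the derivative of $\sum_\Omega\phi^2\log v_\tau$ is at least $-\E(\phi)$. Hence
\[
\sum_\Omega\phi^2\log\frac1{v_t}\le\sum_\Omega\phi^2\log\frac1\phi+t\,\E(\phi)\lesssim\lambda t\,V(R).
\]
As $\phi=1$ on $W$, there is $W'\subseteq W$ with $\#W'\ge\#W/2$ on which $v_t\ge e^{-C\lambda t}$. For $0\le\tau\le t$ we have, on $\Omega$,
\[
e^{(t-\tau)L}1_{Q'}\ge e^{(t-\tau)L_\Omega}1_\Omega\ge e^{tL_\Omega}1_\Omega\ge v_t .
\]
Consequently
\[
J\ge\br{e^{\tau L}1_{Q_0},e^{(t-\tau)L}1_{Q'}}\ge e^{-C\lambda t}\sum_{q\in W'}e^{\tau L}1_{Q_0}(q).
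\]
Integrate over $[0,t]$ against $\lambda e^{-\lambda\tau}d\tau$, which has mass at most $1$. By (\ref{arrive}),
\[
J\gtrsim V(R)\,a\,e^{-C\lambda t}.
\]
Finally, $a\ge e^{-\lambda t}$, and $V(R)\gtrsim(\lambda t)^{-2}V(\sqrt t)$ by (G2). Since $\lambda t\le2c_0^{-2}(1+d^2/t)$, we conclude that $J\gtrsim V(\sqrt t)\,e^{-Cd^2/t}$.
\end{proof}

\subsection{Finitely many octaves and discussion}

The index argument uses cells of arbitrarily high frequency. A biological or numerical bank has only finitely many octaves, and this turns out to be enough.

\begin{propo}
Let the bank be elongated and satisfy the upper bound in (\ref{frame}), and let $A>0$. For every sufficiently small $\eps$ there are $\Lambda$ and $\Lambda'$, depending only on $\alpha,C_0,A,B,\eps$, with the following property. If, for some $S\ge1$, the lower bound in (\ref{frame}) holds for all $I$ with spectrum in $\{S/\Lambda'\le\br\xi\le\Lambda'S\}$, then the conclusions of Theorems \ref{chains}, \ref{distance} and \ref{heat} hold for this $S$.
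\end{propo}

\begin{proof}
We use the $\alpha$-curvelets of \cite[Definition 2.2 and Proposition 3.3]{gkks}. They are molecules of every order, with frequencies $2^j$ and norms comparable to $1$. The squared coefficients of $I$ at level $j$ sum to $\int W_j|\hat I|^2$. Here $W_j\ge0$, $\sum_jW_j=1$, and $\br\xi\asymp2^j$ on the support of $W_j$.

Add to the bank the normalized curvelets with $2^j\notin[S,\Lambda S]$. This does not change $\G_S$. Let $\Lambda'=C\Lambda$ with $C$ large, and write $I=I_1+I_2$, where $\hat I_1$ is the restriction of $\hat I$ to the annulus in the statement. The coefficients of $I$ against the added cells have $\ell^2$ norm at least $c\|I_2\|$. Those against the original cells have norm at least $\sqrt A\|I_1\|-\sqrt B\|I_2\|$. So the enlarged bank is complete and elongated, with constants independent of $S$ and $\Lambda$. Choose $\eps_0$ and $\Lambda$ for these constants, and apply the three theorems.
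\end{proof}

Neither elongation nor completeness can be dropped. For $\alpha=1$, the Meyer wavelets satisfy Definition \ref{bank} \cite[Proposition 3.1]{gkks} and form an orthonormal basis, so they have no links. Completeness cannot be replaced by coverage of $M$ either. By (\ref{volume}), a maximal set of pairwise unlinked cells of $\G_S$ still has a label within bounded distance of every point.

The use of sets of cells in Theorems \ref{distance} and \ref{heat} is also necessary. Take $\alpha=1/2$ and the normalized complex curvelets of \cite{cddy}, together with their conjugates. Their Fourier transforms are supported in one-sided wedges, and a link turns the wedge by $O(S^{-1/2})$. A cell and its conjugate have the same label and opposite wedges, so every chain joining them in $\G_S$ has at least $c\sqrt S$ steps. Their glued distance is therefore unbounded, and for fixed $t$ the heat kernel between them tends to $0$ as $S\to\infty$.

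The results identify the geometry up to constants. We do not claim that the rescaled distances or diffusions converge as $S\to\infty$. The order $21$ and the width $\Lambda$ have not been optimized, and the proof uses correlations of both signs. It would be interesting to know whether positive correlations suffice for real profiles under a natural additional assumption, since they would then account for excitatory connections alone.

\end{document}
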